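# Minimum Elementary-Triplet Bases for a Single Independence Statement: A Characterisation and a Count

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semi-graphoid relation generated by a single triplet $\langle \mathbf A,\mathbf B\mid\mathbf C\rangle$, with $|\mathbf A|=n$ and $|\mathbf B|=m$, has an elementary-triplet basis of $n\cdot m$ elements and none with fewer. In this paper we determine all bases of this minimum size. We show that they correspond one-to-one with the unique sink orientations of the $n\times m$ grid, and that no other set of at most $n\cdot m$ elementary triplets implies the given triplet in all discrete distributions. We further establish their number asymptotically, for all $n\le m$ as $m$ grows. For $n=m$, the number of minimum bases, and hence of unique sink orientations of the grid, is $(2e^2+\mathcal O(1/n))\,(n!)^{n+1}$.

**Keywords:** Independence relations, Elementary triplets, Minimum bases, Unique sink orientations, Asymptotic enumeration.

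## 1. Introduction

Systems for reasoning under uncertainty commonly record conditional independences as *triplets* $\langle \mathbf A,\mathbf B\mid\mathbf C\rangle$ and derive further triplets by the *semi-graphoid axioms* [9]. These axioms are sound for probabilistic independence, but in general they are not complete [12]. Since few triplets can generate very many, a relation is usually stored as a *basis*. One option is to use only *elementary* triplets, whose first two arguments are single variables [8, 10, 14].

Bolt and van der Gaag [2] asked how small such a basis can be. For the relation generated by one triplet $\theta=\langle \mathbf A,\mathbf B\mid\mathbf C\rangle$ with $|\mathbf A|=n$ and $|\mathbf B|=m$, they proved that the minimum size is $n\cdot m$. Their construction gives a minimum basis for each choice of an ordering of $\mathbf A$ and an ordering of $\mathbf B$. They also exhibited, for $n=m=2$, a minimum basis that arises from no such choice.

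In this paper, we ask what all the minimum bases for $\theta$ are, and how many there are. We show that a set of at most $n\cdot m$ elementary triplets yields $\theta$ by the axioms if and only if it implies $\theta$ in all discrete distributions, and that this happens precisely if its conditioning sets encode a *unique sink orientation* of the grid $\mathbf A\times\mathbf B$. We then show that, for $n\le m$, the number of minimum bases is

$$\bigl(c+\mathcal O(1/m)\bigr)\, e^{2n/m}\, n!\,(m!)^n,$$

where $c=1$ if $n<m$ and $c=2$ if $n=m$.

The closest earlier work is by Kashimura, Sei, Takemura and Tanaka [7]. They studied the ways of writing the imset of $\theta$, an integer vector in Studený's linear-algebraic approach [13], as a sum of elementary imsets. They described these sums by patterns of non-crossing *rifts*, proved that they are connected by local exchanges, and counted them for $n,m\le5$ by enumerating patterns. Every such sum gives a minimum basis. The converse is not evident, since a derivation may use a triplet many times and a probabilistic implication need not come from any linear identity. We prove this converse. Our *weaves* are a reformulation of their description by rifts, and the threshold families in our Lemma 7 come from their Proposition 1.

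Unique sink orientations of grids were developed as a combinatorial model of linear programming and complementarity problems [6]. A subclass of them has been related to pseudoline arrangements [4, 11], and counting results are available for cubes [5]. We are not aware of an earlier connection with independence relations, nor of an earlier asymptotic formula for either the orientations of two-dimensional grids or the sums of [7].

The paper is organised as follows. Section 2 fixes our notation. In Section 3 we construct minimum bases from weaves, and in Section 4 we prove that there are no others. Section 5 establishes the number of minimum bases, and Section 6 concludes the paper.

## 2. Preliminaries

Let $\mathbf V$ be a finite set of random variables. By a *distribution* we mean a joint distribution over $\mathbf V$ in which each variable has finitely many values; the number of values is not bounded and zero probabilities are allowed. A triplet $\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle$ consists of pairwise disjoint subsets of $\mathbf V$ with $\mathbf X,\mathbf Y\ne\varnothing$. We identify it with $\langle \mathbf Y,\mathbf X\mid\mathbf Z\rangle$, and we omit the braces of singleton sets.

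**Definition 1** *With symmetry thus built in, the* semi-graphoid rules *are:*

- *from $\langle \mathbf X,\mathbf Y\cup\mathbf W\mid\mathbf Z\rangle$ derive $\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle$* (Decomposition)
- *from $\langle \mathbf X,\mathbf Y\cup\mathbf W\mid\mathbf Z\rangle$ derive $\langle \mathbf X,\mathbf W\mid\mathbf Y\cup\mathbf Z\rangle$* (Weak Union)
- *from $\langle \mathbf X,\mathbf Y\mid\mathbf Z\rangle$ and $\langle \mathbf X,\mathbf W\mid\mathbf Y\cup\mathbf Z\rangle$ derive $\langle \mathbf X,\mathbf Y\cup\mathbf W\mid\mathbf Z\rangle$* (Contraction)

We write $K\vdash^*\tau$ if the triplet $\tau$ is derivable from the set $K$, and $K\models\tau$ if $\tau$ holds in every distribution in which all triplets of $K$ hold. By soundness, $K\vdash^*\tau$ implies $K\models\tau$.

For a given distribution, $I(\tau)$ denotes the conditional mutual information of $\tau$, in bits. It is non-negative, and is zero exactly if $\tau$ holds. By the *chain rule*, the information of the conclusion of a contraction equals the sum of the informations of its two premises.

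Throughout the paper we fix $\theta=\langle \mathbf A,\mathbf B\mid\mathbf C\rangle$ with $|\mathbf A|=n$ and $|\mathbf B|=m$. A *basis for* $\theta$ is a set $K$ of elementary triplets, each derivable from $\theta$, such that $K\vdash^*\theta$. The following result is our starting point.

**Proposition 2** ([2, Propositions 4 and 8]) *The minimum size of a basis for $\theta$ is $n\cdot m$.*

The *grid* $\mathbf A\times\mathbf B$ is the graph on the pairs $(A,B)$ in which two pairs are adjacent if they differ in exactly one coordinate. Its *subgrids* are the subgraphs induced by the sets $\mathbf A'\times\mathbf B'$, for non-empty $\mathbf A'\subseteq\mathbf A$ and $\mathbf B'\subseteq\mathbf B$.

**Definition 3** *An orientation $O$ of the edges of the grid is a* unique sink orientation *if every subgrid has exactly one vertex without outgoing edges within that subgrid. For any orientation $O$, we let*

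$$\mathbf D_{AB}=\{A'\mid (A,B)\to(A',B)\}\cup\{B'\mid (A,B)\to(A,B')\},$$

$$K_O=\{\langle A,B\mid \mathbf D_{AB}\cup\mathbf C\rangle \mid A\in\mathbf A,\ B\in\mathbf B\}.$$

We note that $K_O$ determines $O$. A vertex $(A,B)$ of $\mathbf A'\times\mathbf B'$ is a sink of this subgrid if and only if $\mathbf D_{AB}$ is disjoint from $\mathbf A'\cup\mathbf B'$.

## 3. Minimum Bases from Weaves

The construction from [2] uses one ordering of $\mathbf A$ and one of $\mathbf B$. We now use $m$ orderings of $\mathbf A$ and $n$ orderings of $\mathbf B$. For an ordering $\alpha$, we write $\alpha(i)$ for its $i$-th variable and $\alpha[i]$ for the set of its first $i$ variables.

**Definition 4** *A* weave *$W$ consists of orderings $\alpha_1,\dots,\alpha_m$ of $\mathbf A$ and orderings $\beta_1,\dots,\beta_n$ of $\mathbf B$ such that, for all $1\le i<n$ and $1\le j<m$,*

$$\alpha_j[i]=\alpha_{j+1}[i]\qquad\text{or}\qquad\beta_i[j]=\beta_{i+1}[j]. \tag{1}$$

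*Its triplet set $K_W$ consists of the triplets*

$$\tau_{ij}=\langle \alpha_j(i),\ \beta_i(j)\mid \alpha_j[i-1]\cup\beta_i[j-1]\cup\mathbf C\rangle,\qquad i=1,\dots,n,\ \ j=1,\dots,m.$$

The indices $i,j$ can be read from the conditioning set of $\tau_{ij}$. The set $K_W$ therefore has $n\cdot m$ elements and determines $W$.

**Example 1** *The bases constructed in [2] come from the weaves in which all $\alpha_j$ are equal and all $\beta_i$ are equal. For $\theta=\langle\{1,2\},\{3,4\}\mid\varnothing\rangle$, the weave with $\alpha_1=(2,1)$, $\alpha_2=(1,2)$ and $\beta_1=\beta_2=(3,4)$ gives*

$$\{\langle 2,3\mid\varnothing\rangle,\ \langle 1,3\mid 2\rangle,\ \langle 1,4\mid 3\rangle,\ \langle 2,4\mid\{1,3\}\rangle\},$$

*which is the additional basis found in [2, Example 2].* □

The following lemma shows that every weave yields a minimum basis.

**Lemma 5** *Let $W$ be a weave. Then $K_W$ is a minimum basis for $\theta$, and $I(\theta)=\sum_{\tau\in K_W}I(\tau)$ in every distribution.*

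**Proof** Let $\varphi_{ij}=\langle\alpha_j(i),\beta_i[j]\mid\alpha_j[i-1]\cup\mathbf C\rangle$. We show by induction on $j$ that $K_W\vdash^*\varphi_{ij}$ for all $i$, and that

$$\sum_i I(\varphi_{ij})=\sum_i\sum_{j'\le j}I(\tau_{ij'}).$$

*Induction base:* For $j=1$ we have $\varphi_{i1}=\tau_{i1}$.

*Induction step:* We consider the indices $i\in\{0,\dots,n\}$ with $\alpha_j[i]=\alpha_{j+1}[i]$; these include $0$ and $n$. Let $p<q$ be two consecutive such indices. By (1), the sets $\beta_i[j]$ with $p<i\le q$ all equal one set $\mathbf T$. Repeated contraction of the triplets $\varphi_{ij}$, $p<i\le q$, gives

$$\chi=\langle\alpha_j[q]\setminus\alpha_j[p],\ \mathbf T\mid\alpha_j[p]\cup\mathbf C\rangle .$$

This triplet is unchanged if $\alpha_j$ is replaced by $\alpha_{j+1}$. Decomposition and weak union therefore give

$$\psi_i=\langle\alpha_{j+1}(i),\ \mathbf T\mid\alpha_{j+1}[i-1]\cup\mathbf C\rangle,\qquad p<i\le q.$$

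Contraction of $\psi_i$ with $\tau_{i,j+1}$ gives $\varphi_{i,j+1}$. By the chain rule, $\sum_{p<i\le q}I(\varphi_{ij})=I(\chi)=\sum_{p<i\le q}I(\psi_i)$, and $I(\varphi_{i,j+1})=I(\psi_i)+I(\tau_{i,j+1})$. Summing over all pairs $p,q$ completes the step.

Since $\beta_i[m]=\mathbf B$ for all $i$, the triplets $\varphi_{im}$ contract to $\theta$, and their informations sum to $I(\theta)$. Each $\tau_{ij}$ follows from $\theta$ by decomposition and weak union. Hence $K_W$ is a basis, and it is a minimum one by Proposition 2. ∎

## 4. A Characterisation of Minimum Bases

We now show that weaves account for all sets of at most $n\cdot m$ elementary triplets that imply $\theta$. Lemma 6 provides a family of test distributions, Lemma 7 uses them to recover a weave, and Proposition 8 states the characterisation.

An *access structure* on $\mathbf A$ is a family $\mathcal A$ of subsets of $\mathbf A$ that is closed under taking supersets, contains $\mathbf A$, and does not contain $\varnothing$. A triplet $\langle A,B\mid\mathbf D\rangle$ with $A\in\mathbf A$ and $B\in\mathbf B$ *crosses* $\mathcal A$ if $\mathbf D\cap\mathbf A\notin\mathcal A$ and $(\mathbf D\cap\mathbf A)\cup A\in\mathcal A$. Crossing an access structure on $\mathbf B$ is defined analogously.

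**Lemma 6** *Let $K$ be a set of triplets of the form $\langle A,B\mid\mathbf D\rangle$ with $A\in\mathbf A$ and $B\in\mathbf B$, such that $K\models\theta$. Let $\mathcal A$ and $\mathcal B$ be access structures on $\mathbf A$ and $\mathbf B$. Then some triplet of $K$ crosses both $\mathcal A$ and $\mathcal B$. If only one triplet does so, then its conditioning set satisfies $\mathbf D\setminus(\mathbf A\cup\mathbf B)=\mathbf C$.*

**Proof** We share a fair bit $\xi$ among the variables of $\mathbf A$ by the standard scheme of [1]. For each $\mathbf M\in\mathcal A$ independently, we draw one bit per variable of $\mathbf M$, uniformly subject to these bits summing to $\xi$ modulo 2. The value of a variable is the list of its bits. A set $\mathbf S\subseteq\mathbf A$ then determines $\xi$ if $\mathbf S\in\mathcal A$, and is independent of $\xi$ otherwise. We share the same bit among the variables of $\mathbf B$ according to $\mathcal B$, using fresh randomness. All other variables are constant.

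The sets $\mathbf A$ and $\mathbf B$ are independent given $\xi$. The mutual information $g(\mathbf S,\mathbf T)$ of $\mathbf S\subseteq\mathbf A$ and $\mathbf T\subseteq\mathbf B$ therefore equals $1$ if $\mathbf S\in\mathcal A$ and $\mathbf T\in\mathcal B$, and equals $0$ otherwise. In particular, $\theta$ fails. For $\tau=\langle A,B\mid\mathbf D\rangle$, with $\mathbf S=\mathbf D\cap\mathbf A$ and $\mathbf T=\mathbf D\cap\mathbf B$, expanding into entropies gives

$$I(\tau)=g(\mathbf S\cup A,\mathbf T\cup B)-g(\mathbf S\cup A,\mathbf T)-g(\mathbf S,\mathbf T\cup B)+g(\mathbf S,\mathbf T).$$

So $\tau$ fails exactly if it crosses both structures. Since $K\models\theta$, the first claim follows.

Now suppose that $\tau$ is the only such triplet in $K$. If its conditioning set contains a variable $X\notin\mathbf A\cup\mathbf B\cup\mathbf C$, we modify the distribution by setting $X=\xi$. All triplets of $K$ that condition on $X$ then hold, while the other triplets and $\theta$ are unaffected.

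If its conditioning set omits a variable $X\in\mathbf C$, we instead let $X$ be a new fair bit and share $\xi+X$ among the variables of $\mathbf B$. The sets $\mathbf A$ and $\mathbf B$ are now marginally independent, so all triplets of $K$ that do not condition on $X$ hold. The other triplets and $\theta$ are again unaffected.

In both cases all of $K$ holds and $\theta$ fails, which is a contradiction. ∎

**Lemma 7** *Let $K$ be a set of at most $n\cdot m$ elementary triplets over $\mathbf V$ with $K\models\theta$. Then $K$ contains exactly one triplet for each pair $(A,B)\in\mathbf A\times\mathbf B$, and $K=K_W$ for some weave $W$.*

**Proof** Let $A\in\mathbf A$ and $B\in\mathbf B$ be copies of one fair bit, with all other variables constant. This distribution violates $\theta$, and the only elementary triplets it violates are those for the pair $(A,B)$. So $K$ has a triplet for each of the $n\cdot m$ pairs and has no further elements. In particular, Lemma 6 applies.

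Let $\mathcal A_i$ consist of the subsets of $\mathbf A$ with at least $i$ elements, and define $\mathcal B_j$ likewise. A triplet crosses both exactly if its conditioning set has $i-1$ variables from $\mathbf A$ and $j-1$ variables from $\mathbf B$. By Lemma 6, each of the $n\cdot m$ pairs $(i,j)$ has such a triplet in $K$, and hence exactly one. By the second part of the lemma, this triplet has the form

$$\tau_{ij}=\langle A_{ij},B_{ij}\mid\mathbf S_{ij}\cup\mathbf T_{ij}\cup\mathbf C\rangle,$$

with $\mathbf S_{ij}\subseteq\mathbf A$ of size $i-1$ and $\mathbf T_{ij}\subseteq\mathbf B$ of size $j-1$.

For a set $\mathbf S\subseteq\mathbf A$ of size $i$, with $1\le i<n$, we define $\mathcal A_{\mathbf S}=\mathcal A_{i+1}\cup\{\mathbf S\}$. The triplets of $K$ that cross $\mathcal A_{\mathbf S}$ are

- the triplets $\tau_{ij}$ with $\mathbf S_{ij}\cup A_{ij}=\mathbf S$, and
- the triplets $\tau_{i+1,j}$ with $\mathbf S_{i+1,j}\ne\mathbf S$.

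We fix $j$, take $\mathbf S=\mathbf S_{i+1,j}$, and apply Lemma 6 to $\mathcal A_{\mathbf S}$ and $\mathcal B_j$. Only $\tau_{ij}$ can cross both, and so $\mathbf S_{ij}\cup A_{ij}=\mathbf S_{i+1,j}$. It follows that $\alpha_j(i)=A_{ij}$ defines an ordering of $\mathbf A$ with $\alpha_j[i-1]=\mathbf S_{ij}$. By symmetry, $\beta_i(j)=B_{ij}$ defines an ordering of $\mathbf B$ with $\beta_i[j-1]=\mathbf T_{ij}$.

Now suppose that (1) fails for some $i,j$. Let $\mathbf S=\alpha_j[i]$ and $\mathbf T=\beta_{i+1}[j]$, and define $\mathcal B_{\mathbf T}$ analogously to $\mathcal A_{\mathbf S}$. A triplet crossing both structures must be one of $\tau_{ij},\tau_{i,j+1},\tau_{i+1,j},\tau_{i+1,j+1}$. Of these four, only $\tau_{ij}$ and $\tau_{i+1,j+1}$ cross $\mathcal A_{\mathbf S}$, and only $\tau_{i+1,j}$ and $\tau_{i,j+1}$ cross $\mathcal B_{\mathbf T}$. This contradicts Lemma 6. The orderings thus form a weave $W$, and $K=K_W$. ∎

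We are now ready to state the characterisation.

**Proposition 8** *For a set $K$ of at most $n\cdot m$ elementary triplets over $\mathbf V$, the following are equivalent:*

*(a) $K$ is a minimum basis for $\theta$;*

*(b) $K\vdash^*\theta$;*

*(c) $K\models\theta$;*

*(d) $K=K_W$ for a weave $W$;*

*(e) $I(\theta)=\sum_{\tau\in K}I(\tau)$ in every distribution;*

*(f) $K=K_O$ for a unique sink orientation $O$ of the grid $\mathbf A\times\mathbf B$.*

**Proof** Clearly (a) implies (b), and each of (b) and (e) implies (c). By Lemma 7, (c) implies (d), and by Lemma 5, (d) implies both (a) and (e). The first five statements are thus equivalent.

Suppose that they hold. By Lemma 7, $K$ consists of one triplet $\langle A,B\mid\mathbf D_{AB}\cup\mathbf C\rangle$ per pair, with $\mathbf D_{AB}\subseteq\mathbf A\cup\mathbf B$. Given a subgrid $\mathbf A'\times\mathbf B'$, we let the variables of $\mathbf A'\cup\mathbf B'$ be copies of one fair bit and let all others be constant. Then $I(\theta)=1$. The triplet for $(A,B)$ has information $1$ if

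$$(A,B)\in\mathbf A'\times\mathbf B'\quad\text{and}\quad\mathbf D_{AB}\cap(\mathbf A'\cup\mathbf B')=\varnothing, \tag{2}$$

and has information $0$ otherwise. By (e), exactly one pair satisfies (2). For the subgrids with two vertices, this says that the sets $\mathbf D_{AB}$ give each edge exactly one direction. For arbitrary subgrids, it says that the resulting orientation has a unique sink. So (f) holds.

Conversely, suppose that (f) holds. We use an expansion familiar from Yeung's $I$-measure [15]. For a real function $f(\mathbf S,\mathbf T)$ of $\mathbf S\subseteq\mathbf A$ and $\mathbf T\subseteq\mathbf B$, and a triplet $\tau=\langle\mathbf X,\mathbf Y\mid\mathbf S\cup\mathbf T\cup\mathbf C\rangle$ with $\mathbf X\subseteq\mathbf A$ and $\mathbf Y\subseteq\mathbf B$, let

$$\Delta_\tau f=f(\mathbf S\cup\mathbf X,\mathbf T\cup\mathbf Y)-f(\mathbf S\cup\mathbf X,\mathbf T)-f(\mathbf S,\mathbf T\cup\mathbf Y)+f(\mathbf S,\mathbf T).$$

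We claim that, for all $f$,

$$\Delta_\theta f=\sum_{\tau\in K}\Delta_\tau f. \tag{3}$$

For arbitrary $\mathbf A'\subseteq\mathbf A$ and $\mathbf B'\subseteq\mathbf B$, we consider the indicator function of the condition $\mathbf S\cap\mathbf A'=\mathbf T\cap\mathbf B'=\varnothing$. These functions span all functions $f$, by triangularity with respect to inclusion. If $\mathbf A'$ or $\mathbf B'$ is empty, both sides of (3) vanish. Otherwise the left-hand side equals $1$ and the right-hand side counts the sinks of $\mathbf A'\times\mathbf B'$. This proves (3). Taking for $f(\mathbf S,\mathbf T)$ minus the conditional entropy of $\mathbf S\cup\mathbf T$ given $\mathbf C$ yields (e). ∎

By the equivalence of (b) and (c), the semi-graphoid axioms are complete for deriving $\theta$ from at most $n\cdot m$ elementary triplets. By (d), a minimum basis can be recognised in $\mathcal O(n\cdot m\cdot|\mathbf V|)$ time without computing a closure: we arrange its triplets by the indices $(i,j)$ and compare neighbouring entries.

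Identity (3) states that the imset of $\theta$ is the sum of the imsets of the triplets in $K$. Conversely, every sum of elementary imsets that equals the imset of $\theta$ has $n\cdot m$ distinct terms [7, Proposition 1] and satisfies (e). These sums thus are exactly the minimum bases. Theorem 1 of [7] states that any two such sums are connected by exchanges of the form

$$\{\langle X,Y\mid\mathbf D\rangle,\ \langle X,Z\mid\mathbf D\cup Y\rangle\}\ \longleftrightarrow\ \{\langle X,Z\mid\mathbf D\rangle,\ \langle X,Y\mid\mathbf D\cup Z\rangle\}. \tag{4}$$

In terms of orientations, such an exchange reverses one edge. We thus have the following corollary.

**Corollary 9** *Any two minimum bases for $\theta$ are connected, through minimum bases, by exchanges (4). Any two unique sink orientations of a two-dimensional grid are connected, through unique sink orientations, by reversals of single edges.*

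The second statement is known to fail for cubes of higher dimension (see [3]). The next example shows that the restriction on the size of $K$ is needed in Proposition 8.

**Example 2** *Let $\theta=\langle 1,\{2,3,4\}\mid\varnothing\rangle$ and*

$$K=\{\langle 1,2\mid\varnothing\rangle,\ \langle 1,3\mid 2\rangle,\ \langle 1,4\mid 3\rangle,\ \langle 1,2\mid\{3,4\}\rangle\}.$$

*The first two triplets yield $\langle 1,3\mid\varnothing\rangle$, which contracts with the last two to $\theta$. No three triplets of $K$ come from a weave. So $K$ is a non-redundant basis of size $n\cdot m+1$ that contains no minimum basis.* □

## 5. The Number of Minimum Bases

Let $N(n,m)$ denote the number of minimum bases for $\theta$, or equivalently the number of unique sink orientations of the $n\times m$ grid. We assume that $n\le m$ and that $m$ is sufficiently large. All constants implied by the $\mathcal O$-notation are absolute.

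We say that a permutation *splits at* $j$ if it maps $\{1,\dots,j\}$ onto itself. A weave is determined by $\alpha_1$, $\beta_1$ and the permutations

$$\sigma_i=\beta_i^{-1}\beta_{i+1}\quad(1\le i<n),\qquad \pi_j=\alpha_j^{-1}\alpha_{j+1}\quad(1\le j<m).$$

Condition (1) says that, for every point $(i,j)$ of the *board* $\{1,\dots,n-1\}\times\{1,\dots,m-1\}$, the permutation $\sigma_i$ splits at $j$ or the permutation $\pi_j$ splits at $i$. We call such a family of permutations an *$(n,m)$-system*. The number $N(n,m)$ is $n!\,m!$ times the number of $(n,m)$-systems.

Row $i$ of the board is a *cut* if every $\pi_j$ splits at $i$, and column $j$ is a cut if every $\sigma_i$ splits at $j$. Let $w_k\cdot(m!)^{k-1}$ be the number of $(k,m)$-systems without a row cut, so that $w_1=1$. At a row cut, $\sigma_i$ can be any of the $m!$ permutations, and the parts of the system on its two sides can be chosen independently. Classifying the systems by their row cuts therefore gives

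$$\frac{N(n,m)}{n!\,(m!)^n}=\sum_{k_1+\dots+k_r=n}w_{k_1}\cdots w_{k_r}, \tag{5}$$

where the sum ranges over all compositions of $n$ into positive parts. We estimate $w_k$ for small $k$ in Lemma 10 and for large $k$ in Lemma 11.

**Lemma 10** *We have $w_2=2/m+\mathcal O(m^{-2})$ and $\sum_{3\le k\le m/50}w_k=\mathcal O(m^{-2})$.*

**Proof** Let $s(\sigma)$ be the number of $j<m$ at which a uniformly random permutation $\sigma$ of $m$ elements splits, and let $q_r$ be the expectation of $\binom{s(\sigma)}{r}$. Then $m!\,q_r$ is the sum of $\ell_0!\cdots\ell_r!$ over all compositions $\ell_0+\dots+\ell_r=m$.

For $M\ge2$ we have $\sum_{\ell=1}^{M-1}\ell!\,(M-\ell)!\le4\,(M-1)!$. By induction on $r$, it follows that $m!\,q_r\le4^r(m-r)!$. Since $m!/(m-r)!\ge(m!)^{r/m}\ge(m/e)^r$, we find that

$$q_r\le(4e/m)^r,\qquad\text{while}\qquad q_1=\sum_{j=1}^{m-1}\binom mj^{-1}=\frac2m+\mathcal O(m^{-2}).$$

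For $k=2$, a permutation $\pi_j$ can be non-trivial only if $\sigma_1$ splits at $j$, and the absence of a row cut means that at least one $\pi_j$ is non-trivial. Hence $w_2$ is the expectation of $2^{s(\sigma)}-1$. This expectation equals $\sum_{r\ge1}q_r=2/m+\mathcal O(m^{-2})$.

For general $k$, the absence of a row cut requires $s(\sigma_i)\ge1$ for all $i$. Given the $\sigma_i$, let $Y_j$ be the set of rows $i$ for which $\sigma_i$ splits at $j$. The permutation $\pi_j$ must split at all rows outside $Y_j$. Each maximal run of $\ell$ consecutive rows in $Y_j$ allows $(\ell+1)!\le k^\ell$ choices. All $\pi_j$ together thus have at most $\prod_jk^{|Y_j|}=\prod_ik^{s(\sigma_i)}$ choices. For $k\le m/50$, we obtain

$$w_k\le\Bigl(\sum_{r\ge1}k^rq_r\Bigr)^{k-1}\le\Bigl(\frac{14k}{m}\Bigr)^{k-1}.$$

For $k\ge3$ this is at most $(14k/m)^2\cdot0.28^{k-3}$, and summing over $k$ gives the result. ∎

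For $k$ close to $m$, systems with many column cuts begin to compete with systems with many row cuts. The following lemma shows that mixtures of the two types are negligible.

**Lemma 11** *There is a constant $\eta>0$ such that $w_k\le e^{-\eta m}$ for $m/50\le k<m$, and such that at most $e^{-\eta m}(m!)^{m-1}$ of the $(m,m)$-systems have neither a row cut nor a column cut.*

**Proof** We first encode the systems as weighted tilings, and then bound the total weight of these tilings.

*Encoding.* In each row $i$, every maximal run of points at which $\sigma_i$ does not split is taken as a horizontal *bar*. The permutations $\pi_j$ give vertical bars in the same way. By the definition of a system, these bars are disjoint. Each remaining point is taken as a horizontal bar of length 1, so that the bars tile the board.

A given tiling arises from at most $\prod(\ell+1)!$ systems, where the product ranges over the lengths $\ell$ of its bars. Indeed, a run of length $\ell$ corresponds to a permuted block of $\ell+1$ positions, and a horizontal bar of length 1 is either a transposition or a remaining point.

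For the systems in the lemma, all bars have length at most $m-2$. A row that is not a cut contains a point of a vertical bar, which bounds the horizontal lengths. The vertical lengths are bounded in the same way if $k=m$, and by $k-1$ if $k<m$.

We let $\lambda=(m!)^{1/(m-1)}$, assign to a bar of length $\ell$ the weight $\kappa(\ell)=(\ell+1)!/\lambda^\ell$, and assign to a tiling the product of the weights of its bars. As the board has $(k-1)(m-1)$ points, it suffices to show for $m/50\le k\le m$ that the tilings with bars of length at most $m-2$ have total weight $e^{-\Omega(m)}$.

*Weights of bars.* Let $\delta=1/1000$ and $\gamma=1-\delta/2$. By Stirling's formula, $((\ell+1)!)^{1/\ell}\sim\ell/e$ and $\lambda\sim m/e$. We distinguish three types of bar.

- A *short* bar has $\ell\le\delta m$. From $(\ell+1)!\le(2\delta m)^\ell$ and $\lambda\ge m/3$, we have $\kappa(\ell)\le(6\delta)^\ell$.
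- A *medium* bar has $\delta m<\ell<(1-\delta)m$. By Stirling's formula, $\kappa(\ell)\le\gamma^\ell$.
- A *long* bar has $\ell\ge(1-\delta)m$. With $d=m-1-\ell\ge1$, we have $\kappa(\ell)=\prod_{h=0}^{d-1}\lambda/(m-h)\le(3/8)^d$.

Suppose that a set $L$ of lengths and a number $x>0$ satisfy $2\sum_{\ell\in L}\kappa(\ell)x^{-\ell}\le1$. Then the tilings of any set $R$ of points by bars with lengths in $L$ have total weight at most $x^{|R|}$. This follows by induction on $|R|$, because the first point of $R$ in reading order is the first point of a horizontal or a vertical bar. The condition holds for the short bars with $x=\rho:=18\delta$. It holds for the short and medium bars together with $x=\sqrt\gamma$. We further note that the board admits at most $2m^3$ different bars.

*Tilings with fewer than $4\delta m$ long bars.* There are $e^{\mathcal O(m\log m)}$ choices for the long bars, each of weight at most 1. They leave at least $(k-1)(m-1)-4\delta m^2\ge m^2/100$ points, whose tilings by short and medium bars have total weight at most $\gamma^{m^2/200}$. These tilings thus contribute $e^{-\Omega(m^2)}$.

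*Tilings with at least $2\delta m$ long bars in one direction.* We take this direction to be horizontal. The argument uses only that both sides of the board are at most $m-1$, and so applies to the vertical direction as well. The rows have $p$ points, with $(1-\delta)m\le p\le m-1$, and each row contains at most one long horizontal bar.

We call the medium bars and the long vertical bars *special*, and fix the set $Q$ of special bars. A row is *free* if the number $u$ of its points covered by $Q$ is at most $\delta m$. Long horizontal bars fit only in free rows, so we may assume that there are at least $2\delta m$ free rows.

We now sum over the long horizontal bars, and bound the tilings of the remaining points by a factor $\rho$ per point. The resulting sum factorises over the rows. A row that is not free contributes at most 1. In a free row, a long bar that leaves $h$ other points has at most $h+1\le2^h$ positions and has weight at most $(3/8)^{\max(h,1)}$. The row therefore contributes at most

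$$\rho^{\,p-u}+\sum_{h\ge u}2^h\,(3/8)^{\max(h,1)}\rho^{\,h-u}.$$

This is less than $0.4$ for $u=0$, and at most $1.03\cdot0.75^u$ for $1\le u\le\delta m$. In both cases it is at most $0.9^{u+1}$.

We obtain a factor of at most $0.9^{2\delta m}$, and a further factor $0.9$ for each point of a special bar in a free row. A long vertical bar misses fewer than $\delta m$ rows, and so has at least $\delta m$ points in free rows. Including these factors, it has weight at most $0.9^{\delta m}\le\gamma^{\delta m}$. A medium bar has weight at most $\gamma^{\delta m}$ as well. Summing over all sets $Q$, we find a total weight of at most

$$0.9^{2\delta m}\,\bigl(1+\gamma^{\delta m}\bigr)^{2m^3}=e^{-\Omega(m)}.$$

Every tiling belongs to one of the two classes considered, and the lemma follows. ∎

The two lemmas now determine the number of minimum bases.

**Proposition 12** *As $m\to\infty$, uniformly in $n$,*

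$$N(n,m)=\bigl(1+\mathcal O(1/m)\bigr)\,e^{2n/m}\,n!\,(m!)^n\qquad\text{for }1\le n<m,$$

$$N(m,m)=\bigl(2e^2+\mathcal O(1/m)\bigr)\,(m!)^{m+1}.$$

**Proof** By Lemmas 10 and 11, we have $\varepsilon:=\sum_{k=3}^{m-1}w_k=\mathcal O(m^{-2})$. Let $z_n$ be the part of the sum (5) from the compositions with all parts smaller than $m$, and let $y_n\le z_n$ be the part from the compositions with all parts at most 2.

A composition is determined by the positions and sizes of its parts larger than 1. Hence $z_n\le(1+w_2+\varepsilon)^{n-1}$. Furthermore, $y_0=y_1=1$ and $y_n=y_{n-1}+w_2y_{n-2}$. By induction, $y_n\ge\zeta^{n-1}$, where $\zeta=1+w_2+\mathcal O(w_2^2)$ is the positive root of $\zeta^2=\zeta+w_2$. Since $w_2=2/m+\mathcal O(m^{-2})$, both $y_n$ and $z_n$ are of the form

$$\bigl(1+\mathcal O(1/m)\bigr)\,e^{2n/m},\qquad n\le m. \tag{6}$$

For $n<m$, the sum (5) equals $z_n$, which proves the first formula.

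For $n=m$, we count systems in units of $(m!)^{m-1}$. The systems with a row cut contribute $z_m=e^2+\mathcal O(1/m)$, and by symmetry so do the systems with a column cut. The systems with neither contribute at most $e^{-\eta m}$ by Lemma 11.

It remains to bound the systems with both types of cut. Suppose that the row cuts give a composition with $r\ge2$ parts. For column $j$ to be a cut, each of the $r-1$ unconstrained permutations $\sigma_i$ must split at $j$. A fraction $\binom mj^{-1}\le1/m$ of all permutations does so. Summing over $j$, the composition contributes at most $m^{2-r}w_{k_1}\cdots w_{k_r}$. The compositions with $r\ge3$ thus contribute at most $z_m/m$ in total. Those with $r=2$ contribute at most $\sum_kw_kw_{m-k}\le2\varepsilon$, because $w_k\le1$ for all $k<m$ and one of the two parts is at least 3. The second formula follows by inclusion and exclusion. ∎

We note that the convergence is slow. The values in [7, Table 2], multiplied by $n!\,m!$, give $N(2,2)=12$, $N(3,3)=5796$ and $N(5,5)\approx61\cdot(5!)^6$, whereas $2e^2\approx14.8$.

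The derivation in Lemma 5 uses all semi-graphoid rules. Kashimura et al. [7] found that for $n,m\ge3$ some of their sums cannot be obtained by recursively splitting $\theta$, that is, they do not yield $\theta$ by contraction alone. The share of these sums is about 1%, 8% and 22% for $n=m=3,4,5$, respectively. Our estimates show that this trend is eventually reversed.

**Corollary 13** *For $n\le m$, all but a fraction $\mathcal O(1/m)$ of the minimum bases for $\theta$ yield $\theta$ by contraction and symmetry alone.*

**Proof** A cut divides a weave into weaves for two triplets that contract to $\theta$. A weave with $n\le2$ and $n\cdot m>1$ always has a cut. For $n=1$, every column is a cut. For $n=2$, either the single row is a cut, or some $\pi_j$ is non-trivial and column $j$ is a cut. By induction, contraction suffices for all weaves with $n\le2$.

Contraction therefore suffices for all weaves counted by $y_n$, and for $n=m$ also for their counterparts with rows and columns interchanged. By (6) and the bound on the systems with both types of cut, these weaves make up a fraction $1-\mathcal O(1/m)$ of the total. ∎

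## 6. Conclusions and Future Work

We determined all minimum elementary-triplet bases for the relation generated by a single triplet. They are the unique sink orientations of a two-dimensional grid, and they are the only sets of elementary triplets of this size that imply the triplet in all discrete distributions. We established their number up to a relative error of $\mathcal O(1/m)$, which also gives the asymptotic number of these orientations, and we showed that contraction and symmetry suffice for almost all of them.

Our results concern a single starting triplet, and our test distributions have zero probabilities. For strictly positive distributions the intersection axiom admits further sets of $n\cdot m$ triplets, and we leave their description open. It would also be interesting to characterise the minimum bases for the mutual independence of three or more sets of variables, and to establish how many exchanges (4) may be needed to pass from one minimum basis to another.
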